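# The Worst-Case Cost of Stability of Partitioned Vertex Cover Games with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *partitioned vertex cover game*, the edges of a graph are divided among at most $n$ agents, and a coalition pays for a minimum vertex cover of its edges. The core may be empty, so we ask which fraction of the total cost can always be charged without any coalition blocking. We determine this fraction exactly for all sufficiently large $n$. It equals $\frac{m}{2m-2}=\frac12+\frac{1+o(1)}{\sqrt{8n}}$, where $m$ is the largest integer with $\binom m2\le n$. The guarantee holds for vertex-weighted graphs of any size, and it is tight for the complete graph $K_m$ with one edge per agent.

## 1 Introduction

*Vertex cover games* [7] are cooperative cost games in which each agent owns one edge of a graph. Chen, Hatschka, and Simola [6] introduce a *partitioned* variant, in which an agent is an organization owning an arbitrary set of edges. This change has a high computational price: deciding whether the core is non-empty goes from polynomial time to $\Theta_2^{\mathrm P}$-complete.

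We ask whether it also has an economic price. *For a given number of agents, does owning more make cooperation less stable?* We measure instability by the *stability gap*, a multiplicative form of the cost of stability [1]. It is the total cost divided by the largest amount that can be collected without any coalition blocking.

For a fixed graph, merging agents can only help; this is the idea behind Proposition 1 of [6]. For a fixed number of agents the comparison is reversed. With $n$ single-edge agents the graph has only $n$ edges, whereas $n$ organizations can share any graph at all. Nevertheless, we show that for large $n$ the two worst cases coincide.

**Main Contributions.** Let $m=m(n)$ be the largest integer with $\binom m2\le n$.

- For all sufficiently large $n$, the largest stability gap of a partitioned vertex cover game with at most $n$ agents is exactly $2-2/m$ (Theorem 2).
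- We derive this from a coloring theorem (Theorem 1). A graph with $n$ edges is $m$-colorable. We allow arbitrarily many edges, provided that the vertices are sets and each edge splits one of $n$ given sets into two approximate halves. For large $n$ and polynomially small error, the *fractional* chromatic number is still at most $m$, although the chromatic number is unbounded.

| Ownership | Largest gap, from earlier work | This paper, for large $n$ |
|---|---|---|
| One edge per agent | $2-2/m$ [7, 10] | – |
| Arbitrary edge sets | between $2-2/m$ and $2$ | $\mathbf{2-2/m}$ |

**Related Work.** Approximate cores of combinatorial games are studied by Faigle and Kern [8]. Bachrach et al. [1] bound the cost of stability for general classes of games, and Meir et al. [13] do so for cost games. Vazirani [18] gives the tight ratio $2/3$ for matching games, whose partitioned variant is due to Biró et al. [2]. Cardinal and Hoefer [4] let each player own several covering constraints, but they consider Nash equilibria.

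Closest to our result are bounds on the integrality gap of the vertex cover LP. Using half-integrality [14], Hochbaum [10] obtains $2-2/k$ for $k$-colorable graphs. Singh [17] shows that the worst gap over all vertex weights is $2-2/\chi_f(G)$. With one edge per agent, the stability gap is this integrality gap (cf. [7]), which gives the first row of the table. For partitioned games these results give no uniform bound below $2$, since $n$ does not limit $\chi_f(G)$. Half-integrality fails as well (Example 1).

Several ingredients of our proof are borrowed. Lemma 1 extends the rounding of Hochbaum and Singh. Lemma 2 is a Caro–Wei bound [5, 19] obtained by correlated rounding with exponential clocks [11, 3]. The passage from an asymptotic to an exact bound follows the stability method of extremal graph theory [16].

**Paper Outline.** Section 2 turns the question into a coloring problem. Section 3 solves that problem asymptotically and describes the near-extremal case. Section 4 proves the exact bound, and Section 5 concludes. Proofs of statements marked (⋆) are in the appendix.

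## 2 Preliminaries

### 2.1 Partitioned Vertex Cover Games and the Stability Gap

**Definition 1** ([6]). A *partitioned vertex cover game* consists of a set $N$ of agents and a graph $G=(V,E)$ with $E\neq\emptyset$, whose edges are partitioned into sets $E_i$, $i\in N$. The cost $c(S)$ of a coalition $S\subseteq N$ is the minimum weight of a vertex set covering $\bigcup_{i\in S}E_i$.

We allow arbitrary positive vertex weights $w_v$; the games in [6] have unit weights. Let
$$c^*=\max\Big\{\sum_{i\in N}\alpha_i:\ \alpha\ge0,\ \sum_{i\in S}\alpha_i\le c(S)\text{ for all }S\subseteq N\Big\}.$$
The *stability gap* is $c(N)/c^*$. It equals $1$ exactly when the core is non-empty.

**Example 1.** Let the vertices be the singletons (of weight 1) and the pairs (of weight 2) in $\{1,2,3,4\}$. Join two vertices if their union has exactly three elements, and give the edge to the agent named by the missing element. One agent has cost $5$, any three agents have cost $7$, and $c(N)=12$. Hence $c^*=28/3$. With integer weights and one edge per agent, $c^*$ is always a multiple of $1/2$.

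### 2.2 Fractional Colorings and Models

For $k\ge1$, we have $\chi_f(H)\le k$ if and only if some random independent set of $H$ contains each vertex with probability at least $1/k$. We use that $\chi_f\le\chi$ and that $\chi_f$ is subadditive over partitions of the vertex set.

Let $\Omega$ be a finite set with a positive measure $\lambda$. We identify subsets with their indicator functions and write $\|\cdot\|$ for the $L_1(\lambda)$-norm. The *distance* of two sets $F,F'$ is $\|F-F'\|$, and their *overlap* is $\lambda(F\cap F')$.

**Definition 2.** An *$(n,\delta)$-model* of a graph $H$ consists of sets $A_1,\dots,A_n\subseteq\Omega$, a set $F_v\subseteq\Omega$ for each vertex $v$, and an *owner* in $\{1,\dots,n\}$ for each edge, such that
$$\lambda(A_i)\ge1,\qquad \lambda(F_v)\le\tfrac12+\delta,\qquad A_i\subseteq F_u\cup F_v\ \text{ whenever $i$ owns $uv$.}$$
We call the indices $i$ *agents*. Let $T_v$ be the set of agents owning an edge at $v$, and let $d_v=|T_v|$.

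A model remains a model when $\delta$ is increased. When bounding $\chi_f(H)$, we may assume that $H$ has an edge and no isolated vertex. If an agent owns no edge, we replace its set by that of an agent who does. Then
$$\lambda(A_i)\le1+2\delta,\qquad |\lambda(F_v)-\tfrac12|\le\delta,\qquad \|F_u+F_v-A_i\|\le2\delta\ \text{ whenever $i$ owns $uv$.}\tag{1}$$
In particular, the sets of adjacent vertices have overlap at most $2\delta$, and $\lambda(F_v\setminus A_i)\le2\delta$ for $i\in T_v$.

**Example 2.** Let $A_1=\Omega$ consist of $q$ points of measure $1/q$, and let $0<\delta<1/2$. Take all subsets with $\lfloor(\frac12+\delta)q\rfloor$ points as vertices, adjacent when their union is $\Omega$. This is a Kneser graph with chromatic number at least $2\delta q$ [12]. So even a model with one agent does not bound $\chi$.

### 2.3 From Games to Models

**Lemma 1.** *Let $k\ge2$ and $\delta=1/(2k-2)$. If every graph with an $(n,\delta)$-model has $\chi_f\le k$, then every game with at most $n$ agents has stability gap at most $2-2/k$.*

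*Proof.* By LP duality there are $\lambda_S\ge0$ with $\sum_{S\ni i}\lambda_S\ge1$ for all $i$ and $\sum_S\lambda_Sc(S)=c^*$. Let $\Omega$ be the support of $\lambda$, and let $C_S$ be an optimal cover for $S$. Put
$$A_i=\{S\in\Omega:i\in S\},\qquad F_v=\{S\in\Omega:v\in C_S\},\qquad s_v=\lambda(F_v)-\tfrac12 .$$
Then $\sum_vw_v\lambda(F_v)=c^*$. For $uv\in E_i$ we have $A_i\subseteq F_u\cup F_v$, and so $s_u+s_v\ge0$.

The subgraph $H$ induced by $\{v:|s_v|\le\delta\}$ has an $(n,\delta)$-model; repeat a set $A_i$ if there are fewer than $n$ agents. Let $J$ be a random independent set witnessing $\chi_f(H)\le k$. Independently, draw a uniform number from $[0,\frac12]$, and let $z$ be the minimum of this number and $\delta$. Define
$$C=\{v:s_v>z\}\cup\{v\notin J:|s_v|\le z\}.$$
If neither end of an edge has $s_v>z$, then both have $|s_v|\le z$, and one of them lies outside $J$. Hence $C$ is a vertex cover.

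We check that $\Pr[v\in C]\le(1+2s_v)(1-\frac1k)=(2-\frac2k)\lambda(F_v)$.

- If $s_v<-\delta$, the probability is $0$.
- If $-\delta\le s_v\le0$, it is at most $\Pr[z\ge|s_v|](1-\frac1k)=(1+2s_v)(1-\frac1k)$.
- If $0<s_v\le\delta$, it is at most $2s_v+(1-2s_v)(1-\frac1k)$, which suffices because $k\ge2$.
- If $s_v>\delta$, the claimed bound exceeds $1$.

Taking the expected weight of $C$ gives $c(N)\le(2-\frac2k)c^*$. ∎

## 3 The Asymptotic Bound

In this section, we show that $\chi_f\le(1+o(1))\sqrt{2n}$ for models with polynomially small error. Fix a constant $0<\kappa\le1/10$ and put
$$\varepsilon=n^{-\kappa},\qquad\delta=\varepsilon^5,\qquad M=\sqrt{2n}.$$
Note that $M-1<m<M+1$ and $\varepsilon M\to\infty$. Throughout the section, $H$ has an $(n,\delta)$-model, $n$ is sufficiently large in terms of $\kappa$, and implied constants depend only on $\kappa$.

**Two Random Independent Sets.** The first construction serves vertices that meet few agents, however many neighbors they have.

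**Lemma 2** (⋆). *Some random independent set contains each vertex $v$ with probability at least $(1-O(\varepsilon))/(d_v+1)$.*

The second construction selects one side of every approximate bisection of a set, by a majority vote among random points. We say that $F$ *bisects* $Y$ if $|\lambda(F\cap Y)-\lambda(Y)/2|\le2\varepsilon^3$.

**Lemma 3** (⋆). *For every $Y\subseteq\Omega$ with $\lambda(Y)\ge1/3$ there is a random family $\mathcal D_Y$ of subsets of $\Omega$, closed under taking subsets, with the following properties.*

1. *The vertices $v$ such that $F_v$ bisects $Y$ and $F_v\in\mathcal D_Y$ always form an independent set.*
2. *If $F$ bisects $Y$, then $\Pr[F\in\mathcal D_Y]=\frac12\pm O(\varepsilon)$.*
3. *If $F$ and $F'$ bisect $Y$, then $\Pr[F,F'\in\mathcal D_Y]\ge\min\{\lambda(F\cap F'\cap Y)/\lambda(Y),\frac14\}-O(\varepsilon)$.*

**Corollary 1.** *Let $Y_1,\dots,Y_k$ have measure at least $1/3$, and let $s>0$. Suppose that each vertex $v\in U$ satisfies $\lambda(F_v\cap Y_j)\ge\lambda(Y_j)/2-2\varepsilon^3$ for at least $s$ indices $j$. Then $\chi_f(H[U])\le4k/s$.*

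*Proof.* Fix $j$ and consider the vertices satisfying the inequality for $j$. Those whose sets bisect $Y_j$ induce a graph with $\chi_f\le3$, by Lemma 3. The sets of the others have pairwise overlap more than $4\varepsilon^3>2\delta$, so these vertices are independent. Together they have $\chi_f\le4$. Now choose $j$ uniformly at random. ∎

**Combining the Constructions.** Applying Lemma 3 to a random $A_i$ selects $v$ with probability at least about $d_v/M^2$, while Lemma 2 gives about $1/(d_v+1)$. These bounds cross at $d_v\approx M$, but simply mixing them loses a constant factor. We therefore run one construction after the other. In the first, we cap the selection probabilities in a way that treats sets at small distance almost identically. All neighbors of $v$ through one agent then obstruct $v$ about as much as a single vertex would.

**Proposition 1.** *We have $\chi_f(H)\le(1+O(\varepsilon))M$. Moreover, if $\chi_f(H)>m$, then there are $d\le(1+O(\varepsilon))M$ sets $B_1,\dots,B_d$, each of measure within $\delta$ of $\frac12$, with the following property. For all but $O(\varepsilon^{1/4}n)$ agents $i$, there are $a\ne b$ with $\|B_a+B_b-A_i\|=O(\varepsilon^{1/4})$.*

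*Proof.* Let $L=(1+C_0\varepsilon)M$, where the constant $C_0$ is chosen below. For $F\subseteq\Omega$ define
$$h_i(F)=\exp\!\big(-\lambda(F\setminus A_i)/\varepsilon^4\big),\qquad q_i(F)=\frac{L\,h_i(F)}{\max\{L,\sum_jh_j(F)\}}\in[0,1].$$
Then $\sum_iq_i(F)=\min\{L,\sum_ih_i(F)\}$. If $B\subseteq F$ and $\lambda(F\setminus B)\le2\delta$, then $h_j(F)\le h_j(B)\le e^{2\varepsilon}h_j(F)$ for all $j$, and hence
$$q_i(F)\le e^{2\varepsilon}q_i(B).\tag{2}$$
Say that $F$ *fits* $i$ if $\lambda(F\setminus A_i)\le\varepsilon^3$. By (1), a set that fits $i$ and has measure within $\delta$ of $\frac12$ bisects $A_i$.

*First stage.* Choose an agent $i$ uniformly. Then choose $\xi\in[0,1]$ uniformly and, independently of $\xi$, the family $\mathcal D=\mathcal D_{A_i}$. By Lemma 3(1), the set
$$I_1=\{v:\ F_v\text{ fits }i,\ \ \xi\le q_i(F_v),\ \ F_v\in\mathcal D\}$$
is independent. We have $h_j(F_v)\ge1-2\varepsilon$ for $j\in T_v$. The agents that $F_v$ does not fit contribute at most $ne^{-1/\varepsilon}=O(\varepsilon)$ to $\sum_jq_j(F_v)$. Since $d_v\ge1$ and $2n=M^2$, Lemma 3(2) gives
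$$\Pr[v\in I_1]\ge(1-O(\varepsilon))\min\{d_v,L\}/M^2.\tag{3}$$
The implied constant does not depend on $C_0$. Fix $C_0$ so large that $d_v\ge L$ implies $\Pr[v\in I_1]\ge(1+\varepsilon)/M$.

*Second stage.* Draw $I_2$ from Lemma 2, independently of the first stage. Let $I$ consist of $I_1$ and the vertices of $I_2$ with no neighbor in $I_1$. Then $I$ is independent.

Fix a vertex $v$ with $d=d_v<L$, and put $x=(d+1)/M\le1+O(\varepsilon)$. For $a\in T_v$ let $B_a=A_a\setminus F_v$. If $a$ owns $uv$, then $B_a\subseteq F_u$. Thus $|\lambda(B_a)-\frac12|\le\delta$ and $\lambda(F_u\setminus B_a)\le2\delta$. Let $Z$ be the number of $a\in T_v$ such that
$$B_a\text{ fits }i,\qquad\xi\le e^{2\varepsilon}q_i(B_a),\qquad B_a\in\mathcal D.\tag{4}$$
If $a$ owns $uv$ and $u\in I_1$, then (4) holds, by (2) and because $\mathcal D$ is closed under subsets. So $Z=0$ implies that $v$ has no neighbor in $I_1$. Also,
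$$\mathbb E Z\le d\,\big(\tfrac12+O(\varepsilon)\big)e^{2\varepsilon}L/n\le(1+O(\varepsilon))x .$$

Let $p=\Pr[v\in I_1]$, and let $f$ be the probability that $v$ has no neighbor in $I_1$. Then $f\ge p$ and $f\ge\Pr[Z=0]$, and
$$\Pr[v\in I]=p+(f-p)\Pr[v\in I_2]\ge(1-O(\varepsilon))\frac{dp+f}{d+1}.$$
Put $\Phi=x+\Pr[Z=0]/x$. Using (3), $d^2/(d+1)\ge d-1$, and $\Pr[Z=0]\ge1-\mathbb EZ$, we obtain
$$M\Pr[v\in I]\ge(1-O(\varepsilon))\Phi-O(\varepsilon),\qquad\Phi\ge1+\frac{(1-x)^2}{x}-O(\varepsilon).\tag{5}$$
Hence every vertex lies in $I$ with probability at least $(1-O(\varepsilon))/M$. This proves the first statement.

*The near-extremal case.* Suppose that $\chi_f(H)>m$. Then some vertex $v$ has $\Pr[v\in I]<1/m\le(1+\varepsilon)/M$. For this vertex $d_v<L$, and (5) gives $\Phi\le1+O(\varepsilon)$ and $|1-x|=O(\sqrt\varepsilon)$. Therefore
$$\Pr[Z=0]=x(\Phi-x)=O(\sqrt\varepsilon),\qquad\Pr[Z\ge2]\le\mathbb EZ-\Pr[Z\ge1]=O(\sqrt\varepsilon).$$
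By Markov's inequality, all but $O(\varepsilon^{1/4}n)$ agents $i$ satisfy $\Pr[Z\ne1\mid i]\le\varepsilon^{1/4}$. Fix such an $i$, and fix $\xi$ with $\Pr[Z\ne1\mid i,\xi]\le\varepsilon^{1/4}$.

At least two indices $a\ne b$ satisfy the first two conditions of (4). Otherwise Lemma 3(2) would give $\Pr[Z=0\mid i,\xi]\ge\frac12-O(\varepsilon)$. For these indices, $\Pr[B_a,B_b\in\mathcal D_{A_i}]\le\varepsilon^{1/4}$, so Lemma 3(3) gives $\lambda(B_a\cap B_b\cap A_i)=O(\varepsilon^{1/4})$. Both sets fit $i$ and bisect $A_i$, and hence $\|B_a+B_b-A_i\|=O(\varepsilon^{1/4})$. The sets $B_a$, $a\in T_v$, are as required. ∎

## 4 The Exact Bound

We now remove the error term. The plan is to contract the essential part of $H$ to a graph with barely more than $m$ vertices. For such graphs we can bound the ordinary chromatic number.

**Definition 3.** A *$\sigma$-picture* of a graph $K$ over sets $A_1,\dots,A_n$ assigns to each vertex $v$ a set $P_v$ with $|\lambda(P_v)-\frac12|\le\sigma$, such that for every edge $uv$ there is an $i$ with $\|P_u+P_v-A_i\|\le\sigma$.

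**Lemma 4** (⋆). *Let $\gamma>0$ and let $n$ be sufficiently large in terms of $\gamma$. If $K$ has at most $(1+n^{-\gamma})m$ vertices and an $n^{-\gamma}$-picture over $n$ sets, then $\chi(K)\le m$.*

**Theorem 1.** *Let $\gamma>0$ and let $n$ be sufficiently large in terms of $\gamma$. Every graph $H$ with an $(n,n^{-\gamma})$-model satisfies $\chi_f(H)\le m(n)$.*

*Proof.* Suppose that $\chi_f(H)>m$. We use the notation of Section 3 with $\kappa=\min\{\gamma/5,1/10\}$, and put
$$\theta=\varepsilon^{1/160},\qquad\eta=\theta^{39}.$$
Both $\varepsilon^{1/4}=\theta^{40}$ and $\delta$ are $o(\eta)$. Proposition 1 gives sets $B_1,\dots,B_d$, which we call *blocks*, with $d\le(1+\eta)M$. For all but $\eta n$ agents $i$, fix a pair $\{a,b\}$ with $\|B_a+B_b-A_i\|\le\eta$. Let $\Gamma$ be the simple graph on $\{1,\dots,d\}$ formed by these pairs. Blocks adjacent in $\Gamma$ have overlap at most $\eta$.

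**Claim 1.1.** *The graph $\Gamma$ has at least $(1-O(\theta^4))n$ edges, and its independent sets have size $O(\theta^2M)$.*

*Proof.* Form a maximal collection of disjoint couples of agents with the same pair, say $s$ couples. Then $|E(\Gamma)|\ge(1-\eta)n-2s$.

Each couple $i,j$ has $\lambda(A_i\cap A_j)\ge1-2\eta$. Replace it by one agent with set $A_i\cap A_j$ who owns the edges of both. After dividing $\lambda$ by $1-2\eta$, we have an $(n-s,2\eta)$-model of $H$.

Apply Proposition 1 to this model with $\kappa/40$ in place of $\kappa$. This is allowed because the new parameter $\varepsilon'=(n-s)^{-\kappa/40}$ is $\Theta(\theta^4)$, so that $2\eta\le\varepsilon'^5$. We get
$$M-1<\chi_f(H)\le(1+O(\theta^4))\sqrt{2(n-s)},$$
and so $s=O(\theta^4n)$. Since $\binom d2\le(1+\eta)^2n$, only $O(\theta^4M^2)$ pairs are non-edges of $\Gamma$. This bounds its independent sets. ⋄

For each edge of $\Gamma$, select one agent with that pair and call it *regular*. Only $O(\theta^4n)$ agents are not regular. For a vertex $v$ of $H$, let $\Gamma_v$ consist of the edges of $\Gamma$ whose regular agent lies in $T_v$. By (1),
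$$\lambda\big(F_v\setminus(B_a\cup B_b)\big)\le2\eta\qquad\text{for }ab\in\Gamma_v.\tag{6}$$
If $ab,ab'\in\Gamma_v$, then $B_b$ and $B_{b'}$ each contain all but $2\eta$ of $F_v\setminus B_a$. That set has measure at least $\frac12\|F_v-B_a\|-\delta$. Hence
$$\lambda(B_b\cap B_{b'})\ge\tfrac12\|F_v-B_a\|-5\eta\qquad\text{for }ab,ab'\in\Gamma_v.\tag{7}$$
Let $R$ be the set of vertices $v$ such that $F_v$ is at distance more than $20\eta$ from every block.

**Claim 1.2.** *We have $\chi_f(H[R])=O(\theta M)$.*

*Proof.* We cover $R$ by three classes.

The vertices with $d_v\le2\theta M$ have $\chi_f=O(\theta M)$, by Lemma 2.

For the vertices with at least $\theta M$ non-regular agents in $T_v$, apply Corollary 1 to the sets $A_i$ of the non-regular agents. This gives $\chi_f=O(\theta^4n/(\theta M))=O(\theta^3M)$.

Every remaining $v\in R$ has $|\Gamma_v|\ge\theta M$. By (7), the $\Gamma_v$-neighbors of any block have pairwise overlap more than $\eta$, so they are independent in $\Gamma$. Thus $\Gamma_v$ has maximum degree $O(\theta^2M)$. By (6), every edge of $\Gamma_v$ has an end $a$ with $\lambda(F_v\cap B_a)\ge\lambda(B_a)/2-2\eta$. So this inequality holds for at least a constant times $1/\theta$ blocks. Apply Corollary 1 to the blocks with $\kappa/40$ in place of $\kappa$, so that the tolerance is $2\theta^{12}\ge2\eta$. This gives $\chi_f=O(\theta d)=O(\theta M)$. ⋄

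**Claim 1.3.** *There is a set $Q$ of blocks with pairwise overlap at most $41\eta$ such that $\Gamma[Q]$ has at least $(1-O(\theta))n$ edges and $\chi_f(H-V_Q)=O(\theta M)$. Here $V_Q$ is the set of vertices whose sets are within distance $100\eta$ of a block in $Q$.*

*Proof.* Take a maximal matching among the pairs of blocks with overlap more than $41\eta$. Let it have $s$ pairs, and let $Q$ be the set of unmatched blocks.

Two sets within distance $20\eta$ of the same block, or of the two blocks of a matched pair, have overlap more than $\eta>2\delta$. So $H-R$ can be colored with one color per unmatched block and one per matched pair. Claim 1.2 now gives $m<d-s+O(\theta M)$, that is, $s=O(\theta M)$.

Deleting the matched blocks removes at most $2sd=O(\theta n)$ edges of $\Gamma$. Finally, $\chi_f(H-V_Q)\le s+\chi_f(H[R])=O(\theta M)$. ⋄

For $u\in V_Q$, let $\varphi(u)\in Q$ be a block within distance $100\eta$ of $F_u$. Call a vertex outside $V_Q$ *heavy* if its neighbors in $V_Q$ have at least $m/2$ different images under $\varphi$. Let $X$ be a maximal set of heavy vertices whose sets have pairwise distance more than $202\eta$.

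**Claim 1.4.** *We have $|X|=O(\theta M)$.*

*Proof.* First, for $x\notin V_Q$, at most one edge of $\Gamma[Q]$ lies in $\Gamma_x$. Two such edges with a common end would, by (7), give two blocks of $Q$ with overlap more than $45\eta$. Two disjoint ones would, by (6), give $\lambda(F_x)\le4\eta+4\cdot41\eta$. Both are impossible.

For each $x\in X$ and each image $a$ of a neighbor of $x$ in $V_Q$, choose one such neighbor, and let $i$ own the edge to it. Record the triple $(x,a,i)$. It satisfies $\|F_x+B_a-A_i\|\le101\eta$.

A given agent $i$ occurs with at most two blocks $a$. Indeed, $A_i$ contains all but $101\eta$ of each such block, and three blocks of $Q$ have a union of measure at least $\frac32-O(\eta)$. Given $i$ and $a$, the vertex $x\in X$ is unique by the choice of $X$. So each agent occurs in at most two triples.

Each $x\in X$ therefore has at least $m/2-2$ triples whose agent is not the regular agent of an edge of $\Gamma[Q]$. There are only $O(\theta n)$ such agents. Hence $|X|(m/2-2)=O(\theta n)$. ⋄

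Let $W$ consist of $V_Q$ and all heavy vertices. Extend $\varphi$ by mapping each heavy vertex to a member of $X$ whose set is within distance $202\eta$ of its own. The sets of adjacent vertices are at distance $1-O(\delta)$, so adjacent vertices have different images.

Thus $\varphi$ is a homomorphism from $H[W]$ to the graph $K$ on the disjoint union of $Q$ and $X$ whose edges are the images of edges. This graph has at most $(1+O(\theta))m$ vertices, and the sets $B_a$ and $F_x$ form a $405\eta$-picture of it. Lemma 4, applied with the exponent $\kappa/320$, gives an $m$-coloring of $K$. Pull it back to $H[W]$, and let $J_1$ be the class of a uniformly random color.

The neighbors in $W$ of a vertex $v\notin W$ use at most $m/2+|X|\le3m/4$ colors. So with probability at least $1/4$, the vertex $v$ has no neighbor in $J_1$. Independently, draw a random independent set $J_2$ witnessing $\chi_f(H-W)=O(\theta M)$, which holds by Claim 1.3. Add to $J_1$ all vertices of $J_2$ with no neighbor in $J_1$.

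The resulting set is independent. It contains each vertex of $W$ with probability $1/m$, and each other vertex with probability at least $1/O(\theta M)\ge1/m$. This contradicts $\chi_f(H)>m$. ∎

We can now answer our question.

**Theorem 2.** *There is an $n_0$ such that the following holds for all $n\ge n_0$. Every partitioned vertex cover game with at most $n$ agents, with arbitrary positive vertex weights, has stability gap at most $2-2/m(n)$. Equality holds for the unweighted complete graph $K_{m(n)}$ with one edge per agent.*

*Proof.* For large $n$ we have $1/(2m-2)\le n^{-1/3}$. The upper bound follows from Theorem 1 with $\gamma=1/3$ and Lemma 1 with $k=m$.

The game on $K_m$ has $\binom m2\le n$ agents and $c(N)=m-1$. The edges at any one vertex form a coalition of cost $1$. Summing the constraints of these $m$ coalitions gives $c^*\le m/2$, so the gap is at least $2-2/m$. ∎

## 5 Conclusion

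For all large $n$, any $n$ organizations can be charged a fraction $m/(2m-2)$ of their vertex cover cost without a blocking coalition. This is exactly the guarantee available to $n$ owners of single edges. Our proof needs a very large $n_0$, which we have not computed. We do not know whether Theorem 2 holds for every $n$.

The same question can be asked for the other three games of [6]. Partitioned spanning tree games always have a non-empty core [6]. For matching games, the ratio $2/3$ of [18] survives the merging of agents and is attained by a triangle, so ownership does not affect the worst case for $n\ge3$. For dominating set games it can matter: the core is non-empty for every graph with at most three vertices, whereas [6, Example 2] has three agents and an empty core. We leave open whether this difference persists for large $n$.

## A Additional Material for Section 3

### A.1 Proof of Lemma 2

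Give each point $\omega\in\Omega$ an independent exponential arrival time of rate $\lambda(\omega)$. The first arrival time $\tau(Y)$ in a set $Y$ is exponential of rate $\lambda(Y)$. Let
$$I=\{v:\ \tau(A_i\setminus F_v)<\tau(F_v)\text{ for all }i\in T_v\}.$$
If $i$ owns $uv$, then $A_i\setminus F_v\subseteq F_u$, so $v\in I$ implies $\tau(F_u)<\tau(F_v)$. Hence $I$ is independent.

Condition on $\tau(F_v)=s$. The $d_v$ events $\tau(A_i\setminus F_v)<s$ depend only on arrival times outside $F_v$, and each has probability at least $1-e^{-(1/2-\delta)s}$. All of them are decreasing in these independent times. By Harris' inequality [9], their intersection has probability at least the product of their probabilities.

Put $g=(1+2\delta)/(1-2\delta)$. The variable $U=e^{-\lambda(F_v)\tau(F_v)}$ is uniform on $[0,1]$, and $e^{-(1/2-\delta)\tau(F_v)}\le U^{1/g}$. Let $U'$ be the minimum of $d_v$ further independent uniform variables. By Jensen's inequality,
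$$\Pr[v\in I]\ge\mathbb E\big[(1-U^{1/g})^{d_v}\big]=\Pr[U^{1/g}<U']=\mathbb E\big[(U')^g\big]\ge(d_v+1)^{-g}.$$
The lemma follows because $(g-1)\ln(n+1)=O(\varepsilon)$. ∎

### A.2 Proof of Lemma 3

Let $t$ be the least odd integer with $t\ge\varepsilon^{-2}$, and let $\ell=\lceil1/\kappa\rceil+1$. Draw $t$ independent samples from $Y$, with probabilities proportional to $\lambda$.

Call an agent $i$ *close* if $\lambda(Y\setminus A_i)\le5\varepsilon^3$. The experiment *fails* if, for some close agent $i$, at least $\ell$ samples lie outside $A_i$. This has probability at most $n(15t\varepsilon^3)^\ell=O(n\varepsilon^\ell)=O(\varepsilon)$. On failure, let $\mathcal D_Y$ be empty. Otherwise, let it consist of all sets containing at most $t/2-\ell$ samples, counted with multiplicity.

*Property 1.* Suppose that $i$ owns $uv$, and that $F_u$ and $F_v$ bisect $Y$. By (1),
$$\lambda(Y\cap A_i)\ge\lambda(Y\cap F_u)+\lambda(Y\cap F_v)-2\delta\ge\lambda(Y)-5\varepsilon^3,$$
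so $i$ is close. Unless the experiment fails, more than $t-\ell$ samples lie in $A_i\subseteq F_u\cup F_v$. Thus $F_u$ and $F_v$ are never both in $\mathcal D_Y$.

*Properties 2 and 3.* Let $F$ and $F'$ bisect $Y$, and put $p=\min\{\lambda(F\cap F'\cap Y)/\lambda(Y),\frac12\}$. Set $y_j=-1$ if sample $j$ lies in $F$, and $y_j=1$ otherwise. Define $y'_j$ from $F'$ in the same way.

The law of $(y_j,y'_j)$ is within total variation distance $O(\varepsilon^3)$ of the law with uniform marginals and correlation $r=4p-1$. At a total cost of $O(t\varepsilon^3)=O(\varepsilon)$, we may compute with the latter law.

Apart from failure, $F\in\mathcal D_Y$ means $\sum_jy_j\ge2\ell$. This event differs from $\mathrm{Maj}(y)=1$ with probability $O(\ell/\sqrt t)=O(\varepsilon)$, which proves Property 2.

The Fourier formula for noise stability [15, Section 2.4] gives $\mathbb E[\mathrm{Maj}(y)\mathrm{Maj}(y')]=\sum_kW_kr^k$, where the Fourier weights $W_k\ge0$ sum to $1$. Majority is an odd function, so only odd $k$ occur, and the sum is at least $\min\{r,0\}$. Hence both majorities equal $1$ with probability at least $(1+\min\{r,0\})/4=\min\{p,\frac14\}$. This proves Property 3. ∎

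## B Additional Material for Section 4

### B.1 Proof of Lemma 4

Let $k=m+1$, so that $n<\binom k2$. In a $\sigma$-picture, the sets of adjacent vertices have overlap at most $\sigma$, and hence distance at least $1-4\sigma$. We show that a counterexample can be shrunk.

**Claim B.1.** *Let $0\le\pi\le1/4$ and $\sigma\le1/30$. Suppose that $\chi(K)\ge k$, and that $K$ has at most $(1+\pi)k$ vertices and a $\sigma$-picture. Then some graph $K'$ with $\chi(K')\ge k$ has fewer than $(1+4\pi^2)k$ vertices and a $17\sigma$-picture over the same sets.*

*Proof.* Pass to a minimal induced subgraph with chromatic number at least $k$. It has minimum degree at least $k-1$, and it has $k+p$ vertices, where $0\le p\le\pi k$.

Its complement has no matching with $p+1$ edges, since that would give a $(k-1)$-coloring. The vertices missed by a maximal matching of the complement form a clique. So there is a clique $Q$ with exactly $k-p$ vertices. Each of the other $2p$ vertices has at least $k-2p$ neighbors in $Q$.

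Choose a maximal set $X$ of these other vertices such that the sets $P_v$, $v\in Q\cup X$, have pairwise distance more than $8\sigma$.

We show that the edges inside $Q$ and the edges between $Q$ and $X$ all use different indices $i$. Suppose that $uv$ and $u'v'$ use the same index, where $u,u'\in Q$ and $v,v'\in Q\cup X$. Then
$$\|P_u+P_v-P_{u'}-P_{v'}\|\le2\sigma .$$
If $u=u'$, this forces $v=v'$. Otherwise $\lambda(P_u\cap P_{u'})\le\sigma$, and integrating over $P_{u'}$ gives $\lambda(P_{u'}\setminus P_v)\le3\sigma$. Then $\|P_v-P_{u'}\|\le8\sigma$, so $v=u'$. Symmetrically, $v'=u$. In both cases the two edges coincide.

It follows that
$$\binom{k-p}2+|X|(k-2p)\le n<\binom k2\le\binom{k-p}2+pk .$$
Hence $|X|<pk/(k-2p)\le p+4p^2/k$, and so $|Q\cup X|<(1+4\pi^2)k$.

By the maximality of $X$, we can map every vertex to a member of $Q\cup X$ whose set is within distance $8\sigma$ of its own. Adjacent vertices have different images, since $1-4\sigma>16\sigma$. The image graph $K'$ therefore has $\chi(K')\ge k$, and the sets $P_v$, $v\in Q\cup X$, form a $17\sigma$-picture of it. ⋄

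Suppose that $\chi(K)\ge k$, and apply the claim repeatedly, starting from $\pi=\sigma=n^{-\gamma}$. Each application squares $4\pi$. After a number of steps depending only on $\gamma$, we have $\pi k<1$, while still $\sigma=O(n^{-\gamma})$. The current graph then has at most $k$ vertices. One more application, with $\pi=0$, gives a graph with fewer than $k$ vertices and chromatic number at least $k$, a contradiction. ∎
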